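# Distance-Aware Influence Maximization in the Plane with a Nearly Linear Index and Nearly Optimal Query Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—In distance-aware influence maximization (DAIM), a query gives a location $q$ and a budget $k$, and asks for $k$ seeds that maximize the expected spread when user $v$ has weight $ce^{-\alpha d(v,q)}$. The RIS-DA index of Wang, Zhang, Zhang and Lin achieves ratio $1-1/e-\epsilon$ for each fixed query, but its size and query time can be quadratic in the number $n$ of users, and exponential in $\alpha$ times the radius $D$ of the space. For the independent cascade model and users in the Euclidean plane, we construct an index of $O(n\lambda^6/\epsilon^2)$ words, where $\lambda=\ln(n(2+\alpha D)/\epsilon)$. It answers a query in $O(k+\log(n\lambda/\epsilon))$ time on a real RAM, without reading the network. With probability $1-\delta$, its answers are $(1-1/e-\epsilon)$-approximate for all locations and all budgets simultaneously. On a network with $m$ edges, it is built in $\tilde O(n(m+n)/\epsilon^4)$ expected time. For fixed $\epsilon$ and polynomially bounded $\alpha D$, the size is optimal up to logarithmic factors. Under the randomized Strong Exponential Time Hypothesis, nearly quadratic construction time is necessary for fast queries on sparse networks. In three dimensions, or with two promoted locations, any constant ratio above $1/2$ requires an index of $\Omega(n^2)$ bits.

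**Index Terms**—Influence maximization, distance-aware, reverse influence sampling, cuttings, lower bounds

## 1 Introduction

Influence maximization asks for $k$ users of a social network whose activation starts the largest expected cascade. Kempe, Kleinberg and Tardos [2] gave a $(1-1/e-\epsilon)$-approximation, and any constant ratio above $1-1/e$ is NP-hard to achieve. Reverse influence sampling (RIS) [3], [4] made the approximation fast. The algorithms of Seddighin [5] and Zhang [6] now run in nearly linear time for every budget.

When the product is tied to a place, nearby users are worth more. Wang, Zhang, Zhang and Lin [1] modeled this as the *distance-aware influence maximization* (DAIM) problem, where the weight of a user decays exponentially with the distance from a promoted location. Many locations are queried on one network, so they build an index. Their main result [1, Lemma 9] states that the RIS-DA index answers any fixed query with ratio $1-1/e-\epsilon$ and probability $1-\delta$.

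**Motivation.** For a query $(q,k)$ with optimum $OPT_q^k$, RIS-DA stores and reads

$$\Omega\left(\frac{nc\,\left(\log\binom nk+\log(1/\delta)\right)}{\epsilon^2\,OPT_q^k}\right)$$

samples [1, Lemma 7], where $c$ is the largest possible weight. If $q$ is at distance at least $r$ from every user, this is $\Omega(e^{\alpha r})$. The cost can also be large for queries near users. Take a directed cycle with edge probabilities 1 and widely separated users. Then $OPT_q^k\le 2c$ and every sample has $n$ nodes, so a query with $k\le n/2$ reads $\Omega(n^2k/\epsilon^2)$ words.

There are two obvious alternatives. Solving each query from scratch costs time at least proportional to the size of the network, even granting weighted versions of [5], [6]. Storing answers on a fine grid gives fast queries, but the space grows with the area and the largest budget. Removing redundant grid points does not solve the problem.

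**Example 1.** *Put $n/2$ users in a town and $n/2$ users evenly on a very large circle around it. Halfway between the town and a user $v$ of the circle, the town and $v$ have significant weight, and nobody else does. This gives $n/2$ substantially different weight vectors, each with $n/2+1$ significant entries. Storing a full seed ranking for each takes $\Theta(n^2)$ space. However, two neighboring vectors differ mainly in two users. When $k$ is large, a few seeds can be spent on such users, and one ranking can serve many locations.*

**Challenges.** There are two difficulties in making this observation general. First, exponential weights require additive accuracy in differences of distances, so approximating each distance within a factor $1+\epsilon$ is not enough. We partition the plane into $\tilde O(n/(k\epsilon^2))$ cells for budgets near $k$. In each cell, the normalized and clipped weights are nearly constant except for at most $k$ users, whose total logarithmic variation is $O(\epsilon k)$.

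Second, these exceptional users may be the heaviest ones, and there are too many to seed them all. We use the fact that after $k$ greedy steps, no user has uncovered weight much above $OPT/k$. A total variation of $O(\epsilon k)$ therefore costs only $O(\epsilon)\,OPT$.

**Contributions.** We call the resulting index CELL-DA. The upper bounds concern the setting of [1]: independent cascades, exponential decay and the Euclidean plane. Let $\lambda=\ln(n(2+\alpha D)/\epsilon)$, where $D$ is the radius of a disk containing the users. The notation $\tilde O$ hides powers of $\lambda$ and $\log(1/\delta)$.

- CELL-DA has size $O(n\lambda^6/\epsilon^2)$, query time $O(k+\log(n\lambda/\epsilon))$ and expected construction time $\tilde O(n(m+n)/\epsilon^4)$. With probability $1-\delta$, it achieves ratio $1-1/e-\epsilon$ for all $q\in\mathbb R^2$ and $k\le n$ at once, so queries may be chosen adaptively (Theorem 1).
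- With size $\tilde O(n/\epsilon^3)$, the decay rate can be part of the query, up to a preset maximum. Alternatively, the ratio can be raised to $1-\epsilon$ if construction time is unrestricted (Corollaries 1 and 2).
- An index that answers without reading the network needs $\Omega(n\log n)$ bits. For constant ratios above $1/2$, it needs $\Omega(n^2)$ bits in three dimensions or with two promoted locations (Theorem 2).
- Under the randomized Strong Exponential Time Hypothesis (SETH), no constant-ratio index has both truly subquadratic construction time and truly sublinear query time (Theorem 3).

| Method | Space | Query time |
|---|---|---|
| RIS-DA [1], worst case, $k\le k_{\max}\le n/2$ | $\Omega(n^2k_{\max}/\epsilon^2)$; also $e^{\Omega(\alpha D)}$ | $\Omega(n^2k/\epsilon^2)$; also $e^{\Omega(\alpha D)}$ |
| No index [5], [6] (unit weights, fixed $\epsilon$) | the network | $\tilde O(m+n)$ |
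| Uniform grid of answers over the disk | $O(k_{\max}(1+\alpha D/\epsilon)^2)$ | $O(k)$ |
| CELL-DA, all $k\le n$ | $O(n\lambda^6/\epsilon^2)$ | $O(k+\log(n\lambda/\epsilon))$ |

TABLE 1. Methods with ratio $1-1/e-\epsilon$

**Roadmap.** Section 2 defines the problem and lists the tools. Section 3 computes one seed list for a whole box of weight vectors. Section 4 partitions the plane into cells described by such boxes and builds the index. Section 5 proves the lower bounds. Section 6 discusses related work, and Section 7 concludes.

## 2 Background

### 2.1 Problem Definition

A geo-social network is a directed graph $\mathcal G=(V,E)$ with $n\ge2$ users and $m$ edges. Each user has a location in $\mathbb R^2$ within distance $D>0$ of the origin. Locations may coincide, and we use the same letter for a user and its location. Given $c,\alpha>0$, the weight of $v$ at $q$ is $w(v,q)=ce^{-\alpha d(v,q)}$, where $d$ is Euclidean distance.

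**Diffusion Model.** In the independent cascade model, each edge is live independently with its given probability. Let $I(S,v)$ be the probability that $v$ is reachable from $S$ along live edges. In particular, $I(S,v)=1$ for $v\in S$.

**Definition 1 (Weighted Spread).** *For $z\in\mathbb R_{\ge0}^V$, let*
$$I_z(S)=\sum_{v\in V}z_v\,I(S,v),\qquad OPT_z^k=\max_{|S|\le k}I_z(S).$$

The function $I_z(S)$ is linear in $z$, and is monotone and submodular in $S$ [1], [2].

**Problem Statement.** A query is a pair $(q,k)$ with $q\in\mathbb R^2$ and $1\le k\le n$. A set $S$ of $k$ users is a *$\rho$-approximate answer* if $I_z(S)\ge\rho\,OPT_z^k$ for $z_v=w(v,q)$. Multiplying all weights by one positive number does not change this property.

The algorithms run on a real RAM with unit-cost random draws, exponentials, logarithms and roots of constant-degree polynomials. A word holds a user identifier, a pointer or a real number. The real numbers stored in the index describe geometry only and do not depend on the edges.

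Throughout, $\epsilon,\delta\in(0,1/2]$ and

$$\xi=\epsilon/30,\qquad L=\xi\left\lceil \xi^{-1}\ln(n/\xi)\right\rceil,\qquad \lambda=\ln\frac{n(2+\alpha D)}{\epsilon}.$$

Thus $\xi\le1/60$, $e^{-L}\le\xi/n$ and $1\le L=O(\lambda)$.

### 2.2 Preliminary

#### 2.2.1 RIS Model

A *sample with root $v$* is the set $R$ of users that reach $v$ in a fresh random live-edge graph. It contains $v$, and $\Pr[R\cap S\ne\emptyset]=I(S,v)$ [3]. Generating it scans only the edges that enter $R$.

We use two standard inequalities. If $f$ is a coverage function and $S_j$ consists of its first $j$ greedy choices, then [8]

$$f(S_j)\ge(1-e^{-j/k})f(S^*)\quad\text{whenever } |S^*|\le k. \tag{1}$$

If $Y$ is a sum of independent $[0,1]$ variables and $\mathbb EY\le\mu$, then the Chernoff bound gives, for $a>0$,

$$\Pr[\,|Y-\mathbb EY|\ge a\,]\le2\exp\left(-\frac{a^2}{2\mu+a}\right). \tag{2}$$

#### 2.2.2 Cuttings

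A curve *crosses* a set if it meets the set but does not contain it. We use the following standard form of the planar cutting theorem [9], [10], [11].

**Lemma 1.** *Given a triangle, $t$ lines, a multiset of $N$ curves that are lines or hyperbolas, and $r\ge2$, let $M=(t+r\log r)^2$. The triangle can be partitioned into $O(M)$ connected cells, each crossed by none of the $t$ lines and by at most $N/r$ of the curves. The cells, their crossing curves and one point of each cell can be computed in expected time $O(M(N+\log M))$. So can a structure of size $O(M)$ that locates a point in $O(\log M)$ time.*

The construction takes the vertical decomposition of the $t$ lines and $O(r\log r)$ curves drawn at random from the multiset. Its vertices and open edges also count as cells, so no general position is needed. By the $\varepsilon$-net theorem [9], the crossing bound holds with probability at least $1/2$, and the draw is repeated until it does. Point location is as in [12].

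## 3 Seed Lists for Weight Boxes

This section uses no geometry. Fix an integer $1\le h\le n$. We compute one list whose prefixes serve all budgets between $h$ and $2h$, for every weight vector in a set of the following kind.

**Definition 2 (Box).** *An $h$-box is given by numbers $\ell_v>0$ and integers $b_v\ge0$ with $\sum_vb_v\le h$. It consists of the vectors $z$ satisfying*
$$\ell_v\le z_v\le e^{2\xi(1+b_v)}\ell_v\quad\text{for all }v\in V.$$

### 3.1 Reduction to the Lower Weights

Let $X=\{v:b_v>1/(8\xi)\}$. These users will always be seeds. Put $\theta_v=3\xi b_v$ for $v\notin X$, and $\theta_v=0$ for $v\in X$. Then

$$|X|\le8\xi h,\qquad 0\le\theta_v\le1,\qquad\sum_v\theta_v\le3\xi h, \tag{3}$$

and at most $h$ of the $\theta_v$ are nonzero. For $v\notin X$ we have $\xi(1+b_v)\le1/4$. Since $e^{2t}\le1+3t$ on $[0,1/4]$, every $z$ in the box satisfies

$$z_v\le(1+3\xi+\theta_v)\ell_v\quad\text{for }v\notin X. \tag{4}$$

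The uncertain weight left uncovered by a set $S$ is measured by
$$U(S)=\sum_v\theta_v\ell_v\,(1-I(S,v)).$$

**Lemma 2.** *Suppose that $I_\ell(S')-U(S')\ge\rho\,OPT_\ell^k$, where $\rho\in[0,1]$. Then every $S\supseteq S'\cup X$ satisfies $I_z(S)\ge(\rho-3\xi)\,OPT_z^k$ for every $z$ in the box.*

*Proof:* Let $f_v=z_v-\ell_v$ for $v\in X$, and $f_v=\min\{z_v-\ell_v,\theta_v\ell_v\}$ otherwise. Let $F=\sum_vf_v$ and $P=OPT_\ell^k$. We have $f\ge0$, and (4) gives, coordinatewise,
$$\ell+f\le z\le(1+3\xi)\ell+f.$$
The upper bound implies $OPT_z^k\le(1+3\xi)(P+F)$. The lower bound and $I(S,v)=1$ for $v\in X$ imply

$$I_z(S)\ge I_\ell(S')+F-\sum_{v\notin X}f_v(1-I(S',v))\ge I_\ell(S')-U(S')+F\ge\rho(P+F).$$

Finally, $\rho/(1+3\xi)\ge\rho-3\xi$. □

### 3.2 Sample Size Analysis

Algorithm 1 runs greedy on samples drawn for the lower weights $\ell$. Drawing roots in proportion to their weights follows [13]. Stopping when one node reaches a count threshold follows [14].

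**Algorithm 1: SeedList**

*Input:* an $h$-box and $\delta'\in(0,1/2]$. *Output:* a list of $\min\{2h,n\}$ users.

1. Set $W=\sum_v\ell_v$ and $\Gamma=\lceil200\,\xi^{-2}h\ln(n/(\xi\delta'))\rceil$.
2. For $i=1,2,\dots$, draw a root $v_i$ with $\Pr[v_i=v]=\ell_v/W$, and a sample $R_i$ with that root. Stop at the first $i=T$ at which some user lies in $\Gamma$ samples.
3. Run greedy maximum coverage on $R_1,\dots,R_T$, choosing $\min\{2h,n\}$ distinct users.
4. List $X$, followed by the greedy choices outside $X$ in their order. Return the first $\min\{2h,n\}$ entries.

Each user lies in at most $\Gamma$ samples. Hence $T\le n\Gamma$, each edge is scanned at most $\Gamma$ times, and the algorithm takes $O(\Gamma(m+n))$ time.

Define the estimates
$$\hat I(S)=\frac WT\,\bigl|\{i\le T:R_i\cap S\ne\emptyset\}\bigr|,\qquad \hat U(S)=\frac WT\sum_{i\le T:\,R_i\cap S=\emptyset}\theta_{v_i}.$$

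**Lemma 3.** *Let $B=OPT_\ell^h$. With probability at least $1-\delta'$, every $S$ with $|S|\le2h$ satisfies*
$$|\hat I(S)-I_\ell(S)|\le\xi B\quad\text{and}\quad|\hat U(S)-U(S)|\le\xi B.$$

*Proof:* Regard the samples as the beginning of an infinite independent sequence, and let $t_0=\Gamma W/(2B)$. A user $v$ lies in a sample with probability $I_\ell(\{v\})/W\le B/W$. Its expected count in the first $\lfloor t_0\rfloor$ samples is therefore at most $\Gamma/2$. By (2) and a union bound, $\Pr[T\le t_0]\le2ne^{-\Gamma/6}$.

Fix $S$ with $|S|\le2h$. Subadditivity gives $I_\ell(S)\le2B$. Also $U(S)\le\sum_{v:\theta_v>0}\ell_v\le B$, because this sum has at most $h$ users and they can all be seeded. Thus the variables
$$\mathbf 1[R_i\cap S\neq\emptyset]\quad\text{and}\quad\theta_{v_i}\mathbf 1[R_i\cap S=\emptyset]$$
lie in $[0,1]$, and their means $I_\ell(S)/W$ and $U(S)/W$ are at most $2B/W$.

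Fix an integer $t>t_0$. By (2), each of the two averages over the first $t$ samples deviates from its mean by more than $\xi B/W$ with probability at most
$$2\exp\left(-\frac{\xi^2tB}{5W}\right)\le2e^{-\xi^2\Gamma/10}.$$
We take a union bound over both averages, all $t_0<t\le n\Gamma$, and the at most $(n+1)^{2h}$ sets $S$. This covers the random value $t=T$ whenever $T>t_0$. The total failure probability is at most
$$2ne^{-\Gamma/6}+4n\Gamma(n+1)^{2h}e^{-\xi^2\Gamma/10}.$$
The first term is at most $\delta'/2$. Since $\Gamma e^{-\xi^2\Gamma/20}\le20/\xi^2$, the second is at most $80n\xi^{-2}(n+1)^{2h}(\xi\delta'/n)^{10h}\le\delta'/2$. □

**Lemma 4.** *With probability at least $1-\delta'$, the following holds for all $h\le k\le\min\{2h,n\}$ and all $z$ in the box. The first $k$ entries of the list form a set $S$ with*
$$I_z(S)\ge(1-1/e-21\xi)\,OPT_z^k.$$

*Proof:* Assume the event of Lemma 3. Let $P=OPT_\ell^k\ge B$ and $j=k-|X|$. By (3), $j\ge(1-8\xi)k\ge k/2$. The set $S$ contains $X$ and the set $S_j$ of the first $j$ greedy choices.

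Applying (1) to $\hat I$ and an optimal set for $\ell$ gives $\hat I(S_j)\ge(1-1/e-8\xi)(1-\xi)P$. Hence
$$I_\ell(S_j)\ge(1-1/e-10\xi)P.$$

Greedy gains are nonincreasing, so adding any one user to $S_j$ raises $\hat I$ by at most $\hat I(S_j)/j$. Adding $v$ covers every sample with root $v$. Therefore, for every $v$,
$$\frac WT\,\bigl|\{i\le T:v_i=v,\ R_i\cap S_j=\emptyset\}\bigr|\le\frac{\hat I(S_j)}j\le\frac{2(1+\xi)P}k.$$
Multiply by $\theta_v$ and sum over $v$. By (3) and $h\le k$, we obtain $\hat U(S_j)\le6\xi(1+\xi)P\le7\xi P$, and so $U(S_j)\le8\xi P$. Lemma 2 now applies with $S'=S_j$ and $\rho=1-1/e-18\xi$. □

## 4 CELL-DA Approach

For each budget scale $h$, we partition the query space into $\tilde O(n/(h\epsilon^2))$ cells, each described by one $h$-box. A cell stores $O(h)$ users, so each scale takes nearly linear space. Section 4.1 constructs triangles, Section 4.2 refines them into cells, and Section 4.3 assembles the index.

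### 4.1 Partition into Triangles

We first reduce to a bounded region. Let $r_0=\max\{2D,\alpha D^2/\xi\}$ and $Q=[-r_0,r_0]^2$. All users lie in the interior of $Q$, and $\ln(2+\alpha r_0)=O(\lambda)$.

**Lemma 5.** *Let $|q|>r_0$ and $q'=r_0q/|q|$. For $\rho\in[0,1]$, a $\rho$-approximate answer to $(q',k)$ is a $(\rho-2\xi)$-approximate answer to $(q,k)$.*

*Proof:* Let $\nu=q/|q|$. For a user $v$ and $r\ge r_0$, put $t=r-\langle v,\nu\rangle\ge r/2$. Then $t^2\le d(v,r\nu)^2\le t^2+D^2$, so
$$t\le d(v,r\nu)\le t+D^2/r\le t+\xi/\alpha.$$
Taking $r=|q|$ and $r=r_0$ shows that $d(v,q)-d(v,q')$ is within $\xi/\alpha$ of $|q|-r_0$. After a common rescaling, the two weight vectors thus agree within a factor $e^{\xi}$ in every coordinate. The ratio at $q$ is at least $\rho e^{-2\xi}\ge\rho-2\xi$. □

The next lemma is the classical sampling construction behind shallow cuttings [10], [15], with an added condition on angles.

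**Lemma 6.** *For $1\le h\le n$, the square $Q$ can be divided in expected time $O(n^2\log n)$ into $O((n/h)\log n)$ closed triangles with the following properties. Each triangle $\Delta$ has a vertex at a user $u$, called its anchor, where its angle is at most $\pi/2$. Its conflict set*
$$K=\{v\in V:\ d(v,a)<d(u,a)\text{ for some vertex }a\text{ of }\Delta\}$$
*has at most $h$ users.*

*Proof:* Open disks have VC dimension 3, so they cut out at most $(n+1)^3$ subsets of $V$. Draw $s=\lceil(2n/h)\ln(2(n+1)^3)\rceil$ users independently and uniformly. A fixed set of more than $h/2$ users is missed with probability at most $e^{-sh/(2n)}$. Hence, with probability at least $1/2$, every open disk with no drawn user contains at most $h/2$ users.

Clip the Voronoi diagram of the drawn locations to $Q$. Cut each region by the horizontal and vertical lines through its site, and triangulate the four pieces from the site. This gives $O(s)$ triangles with the required angles.

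Let $a$ be one of the two other vertices of a triangle with anchor $u$. The open disk with center $a$ and radius $d(u,a)$ contains no drawn user. On the event above, it follows that $|K|\le h$. We compute all conflict sets in $O(sn)$ time, and draw again if one is too large. □

### 4.2 Partition into Cells

Fix such a triangle $\Delta$, with anchor $u$ and conflict set $K$. Define
$$y_v(q)=\alpha\,(d(v,q)-d(u,q)),\qquad \bar y_v(q)=\max\{-L,\min\{y_v(q),L\}\}.$$
Thus $w(v,q)/w(u,q)=e^{-y_v(q)}$.

One small family of lines controls all users outside $K$. It is a logarithmic grid in barycentric coordinates, related to the Hilbert-metric covers used in convex approximation [16].

**Lemma 7.** *Every $v\notin K$ has $y_v\ge0$ on $\Delta$. Moreover, there are $O(\lambda^2/\epsilon)$ lines such that, if none of them strictly separates $p,q\in\Delta$, then $|\bar y_v(p)-\bar y_v(q)|\le\xi$ for all $v\notin K$.*

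*Proof:* Let the vertices of $\Delta$ be $a_0=u$, $a_1$ and $a_2$, and let $\beta_0,\beta_1,\beta_2$ be the barycentric coordinates. Fix $v\notin K$. The function $g_v(q)=d(v,q)^2-d(u,q)^2$ is affine in $q$, so
$$g_v=\beta_0\,g_v(a_0)+\beta_1\,g_v(a_1)+\beta_2\,g_v(a_2).$$
The three coefficients are nonnegative because $v\notin K$. This proves the first claim. By the angle condition, the coefficients of
$$d(u,\cdot)^2=\beta_1^2|a_1-u|^2+\beta_2^2|a_2-u|^2+2\beta_1\beta_2\langle a_1-u,a_2-u\rangle$$
are also nonnegative.

Let $\eta=\xi/(16L)$. Consider two interior points of $\Delta$ whose corresponding barycentric coordinates agree within a factor $e^\eta$. Their values of $g_v$ agree within a factor $e^\eta$. So do their values of $d(u,\cdot)$, and of $d(v,\cdot)=(d(u,\cdot)^2+g_v)^{1/2}$. Consequently their values of

$$y_v=\frac{\alpha\,g_v}{d(u,\cdot)+d(v,\cdot)} \tag{5}$$

agree within a factor $e^{2\eta}$.

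To handle small coordinates, let $\sigma=\xi/(72(1+\alpha r_0))$. For $q\in\Delta$, define $q^\circ$ by
$$\beta_i(q^\circ)=\sigma+(1-3\sigma)\beta_i(q)\in[\sigma,1].$$
This moves $q$ a fraction $3\sigma$ of the way to the centroid. The diameter of $\Delta$ is at most $3r_0$, and $y_v$ is $2\alpha$-Lipschitz. Hence $|y_v(q)-y_v(q^\circ)|\le18\sigma\alpha r_0\le\xi/4$.

Take the lines $\sigma+(1-3\sigma)\beta_i=e^{-j\eta}$, for $i\in\{0,1,2\}$ and integers $0\le j\le\lceil\eta^{-1}\ln(1/\sigma)\rceil$. There are $O(\lambda^2/\epsilon)$ of them. If none strictly separates $p$ and $q$, the coordinates of $p^\circ$ and $q^\circ$ agree within a factor $e^\eta$. If also $y_v(p)\le L$, then (5) gives

$$y_v(q)\le\frac\xi4+e^{2\eta}\left(y_v(p)+\frac\xi4\right)\le y_v(p)+\frac\xi2+4\eta\cdot2L=y_v(p)+\xi.$$

So $\bar y_v(q)\le\bar y_v(p)+\xi$. This inequality is trivial when $y_v(p)>L$. Exchanging $p$ and $q$ completes the proof. □

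For the users in $K$, we bound only the total variation.

**Lemma 8.** *The triangle $\Delta$ can be partitioned into $O(\lambda^4/\epsilon^2)$ cells such that, for each cell $C$, one $h$-box contains all the vectors $(e^{-\bar y_v(q)})_{v\in V}$ with $q\in C$.*

*Proof:* For each $v\in K$ and each integer $j$ with $|j\xi|\le L$ and $|j\xi|<\alpha d(u,v)$, let
$$H_{v,j}=\{q\in\mathbb R^2:\ |y_v(q)|=|j\xi|\}.$$
This is a line if $j=0$, and otherwise a hyperbola with foci $u$ and $v$. Count one curve for each pair $(v,j)$. There are at most $hr$ pairs, where $r=2L/\xi+1$.

Apply Lemma 1 to these curves and the lines of Lemma 7. Since $r\log r=O(\lambda^2/\epsilon)$, we obtain $O(\lambda^4/\epsilon^2)$ cells. Each is crossed by at most $h$ curves and by none of the lines.

Fix a cell $C$ and a point $p\in C$. Let $b_v$ be the number of $j$ for which $H_{v,j}$ crosses $C$, with $b_v=0$ for $v\notin K$. Then $\sum_vb_v\le h$. We claim that

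$$|\bar y_v(q)-\bar y_v(p)|\le\xi(1+b_v)\quad\text{for all }q\in C,\ v\in V. \tag{6}$$

Since $C$ is connected, a line that does not cross it cannot strictly separate two of its points. So Lemma 7 proves (6) for $v\notin K$.

Now let $v\in K$, and suppose that $j\xi$ lies strictly between $\bar y_v(p)$ and $\bar y_v(q)$. Then $|j\xi|<L$, and $j\xi$ lies strictly between $y_v(p)$ and $y_v(q)$. The triangle inequality gives $|y_v|\le\alpha d(u,v)$ everywhere, so $|j\xi|<\alpha d(u,v)$ and $H_{v,j}$ is defined. By connectedness, $y_v$ takes on $C$ every value in an open interval around $j\xi$. Hence $H_{v,j}$ crosses $C$. At most $b_v$ multiples of $\xi$ therefore lie strictly between $\bar y_v(p)$ and $\bar y_v(q)$, which proves (6).

The required box is given by these $b_v$ and by $\ell_v=\exp(-\bar y_v(p)-\xi(1+b_v))$. □

### 4.3 Index Construction

Clipping can distort the weights seriously only when some user is much closer to the query than the anchor is. In that case the conflict set itself is a good answer, so we store it as a default.

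**Algorithm 2: Index Construction**

1. For each $h\in\{1,2,4,\dots\}$ with $h\le n$, compute the triangles of Lemma 6 and a point location structure for them.
2. For each triangle, store its anchor, its conflict set $K$, and the locations of these users. Also store a *default list* of $\min\{2h,n\}$ distinct users that begins with $K$.
3. For each triangle, compute the cells of Lemma 8 and their point location structure.
4. Let $\delta'$ be $\delta$ divided by the total number of cells. For each cell, run Algorithm 1 on its box and store only the resulting list.

**Algorithm 3: Online Query $(q,k)$**

1. If $|q|>r_0$, replace $q$ by $r_0q/|q|$.
2. Let $h$ be the power of two with $h\le k<2h$. Find a triangle of scale $h$ that contains $q$.
3. If $y_v(q)<-L$ for some $v\in K$, return the first $k$ entries of the default list.
4. Otherwise, find the cell containing $q$ and return the first $k$ entries of its list.

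**Theorem 1.** *Consider an independent cascade network with users in a disk of radius $D$ in the Euclidean plane and weights $ce^{-\alpha d(v,q)}$. For $\epsilon,\delta\in(0,1/2]$, Algorithm 2 builds an index of $O(n\lambda^6/\epsilon^2)$ words in expected time*
$$O\left(n(m+n)\,\epsilon^{-4}\lambda^6\,(\lambda+\log(1/\delta))\right).$$
*Algorithm 3 reads only the index and takes $O(k+\log(n\lambda/\epsilon))$ time. With probability at least $1-\delta$, its answer is $(1-1/e-\epsilon)$-approximate for all $q\in\mathbb R^2$ and all $1\le k\le n$ simultaneously.*

*Proof:* *Approximation.* Condition on the geometric construction. By a union bound, Lemma 4 holds for every cell with probability at least $1-\delta$. Assume this event. Let $q$ be the location after Step 1, and let $S$ be the answer. We use the rescaled weights $x_v=e^{-y_v(q)}$.

Suppose that Step 3 answers. Some user has $x_v>e^L\ge n/\xi$, so $OPT_x^k\ge n/\xi$. Every user outside $K$ has $x_v\le1$ by Lemma 7. Also $K\subseteq S$, since $|K|\le h\le k$. Hence
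$$I_x(S)\ge\sum_{v\in K}x_v\ge OPT_x^k-n\ge(1-\xi)\,OPT_x^k.$$

Suppose that Step 4 answers. Then $y_v(q)\ge-L$ for all $v$. The vector $z_v=e^{-\bar y_v(q)}$ therefore satisfies $x_v\le z_v\le x_v+\xi/n$, and it lies in the box of the cell. Since $OPT_x^k\ge x_u=1$, Lemma 4 gives
$$I_x(S)\ge I_z(S)-\xi\ge(1-1/e-21\xi)\,OPT_z^k-\xi\ge(1-1/e-22\xi)\,OPT_x^k.$$

By Lemma 5, the ratio for the original query is at least $1-1/e-24\xi\ge1-1/e-\epsilon$.

*Size.* Scale $h$ has $O(n\lambda/h)$ triangles and thus $O(n\lambda^5/(h\epsilon^2))$ cells. Each triangle and each cell takes $O(h)$ words. There are $O(\log n)=O(\lambda)$ scales.

*Construction time.* We have $\ln(n/(\xi\delta'))=O(\lambda+\log(1/\delta))$. So Algorithm 1 takes
$$O\left(h(m+n)\epsilon^{-2}(\lambda+\log(1/\delta))\right)$$
time per cell. This dominates the expected $O(h\lambda/\epsilon+n)$ time per cell needed to construct the cells and their boxes. Summing over cells and scales gives the stated bound, which also covers the cost of Lemma 6.

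*Query time.* The two point locations take $O(\log n)$ and $O(\log(\lambda/\epsilon))$ time. Step 3 and the output take $O(k)$ time. □

### 4.4 Extensions

Different promotions may call for different decay rates.

**Corollary 1.** *Fix $\alpha_{\max}>0$ and define $\lambda$ using $\alpha_{\max}$. There is an index of $O(n\lambda^8/\epsilon^3)$ words, built in $\tilde O(n(m+n)/\epsilon^5)$ expected time, that has the query time and guarantee of Theorem 1 simultaneously for all queries $(q,k,\alpha)$ with $0\le\alpha\le\alpha_{\max}$.*

*Proof:* Build CELL-DA for $\alpha_j=(1+\xi/L)^j\,\xi/(2D)$, $j=0,1,\dots$, stopping at the first $\alpha_j\ge\alpha_{\max}$. There are $O(\lambda^2/\epsilon)$ indexes, and we divide $\delta$ equally among them. Answer a query with the least $\alpha_j\ge\alpha$.

Let $t_v=d(v,q)-\min_{v'}d(v',q)\in[0,2D]$. The rescaled weights $x_v=e^{-\alpha t_v}$ and $x'_v=e^{-\alpha_jt_v}$ both have maximum 1. If $j=0$ or $\alpha t_v\le L$, then $(\alpha_j-\alpha)t_v\le\xi$. Otherwise $x_v\le\xi/n$. In all cases,
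$$x'_v\le x_v\le e^\xi x'_v+\xi/n.$$
Thus $I_x\ge I_{x'}$ and $OPT_x^k\le(1+3\xi)\,OPT_{x'}^k$. The ratio is at least $1-1/e-27\xi$. □

The factor $1-1/e$ comes only from the requirement of efficient construction. The small size of the index does not force it.

**Corollary 2.** *In the setting of Theorem 1, if construction time is unrestricted, an index of $O(n\lambda^6/\epsilon^3)$ words gives $(1-\epsilon)$-approximate answers to all queries, with the same query time.*

*Proof:* In each cell, consider the at most $2/\xi$ positive multiples $j$ of $\lceil\xi h\rceil$ with $j\le\min\{2h,n\}$. For each, compute an optimal $j$-set $S_j$ for $\ell$, and store a list of length $\min\{2h,n\}$ beginning with $X\cup S_j$. For budget $k$, use the largest such $j\le k-|X|$. Then $j\ge(1-9\xi)k$.

Let $P=OPT_\ell^k$. By submodularity, $OPT_\ell^j/j$ is nonincreasing in $j$. Hence $I_\ell(S_j)\ge(1-9\xi)P$, and every user $v$ satisfies
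$$\ell_v(1-I(S_j,v))\le OPT_\ell^{j+1}-OPT_\ell^j\le P/j.$$
By (3), $U(S_j)\le6\xi P$. Lemma 2 gives ratio $1-18\xi$ throughout the box, and the proof of Theorem 1 loses at most a further $3\xi$. □

## 5 Lower Bounds

In this section, an index *has ratio $\rho$* if it gives a $\rho$-approximate answer to each fixed query with probability at least $2/3$. All instances have $k=1$, $c=1$, edge probabilities 1, and $\alpha D$ polynomial in $n$.

### 5.1 Index Size

Here the query algorithm may know all user locations for free, but it learns about the edges only through the index. CELL-DA fits this model, since its edge-dependent part consists of user identifiers. Part (b) below concerns, among other things, the multi-location queries raised in [1].

**Theorem 2.** *(a) For every constant $\rho\in(0,1]$, an index with ratio $\rho$ needs $\Omega(n\log n)$ bits in the worst case, even for users on a line.*

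*(b) For every constant $\rho\in(1/2,1]$, it needs $\Omega(n^2)$ bits in the worst case if users and queries lie in $\mathbb R^3$. The same holds in the plane if a query has two locations, and each user receives the sum, or the maximum, of its two weights.*

*Proof:* (a) Fix an integer $s>2/\rho$, and let $N=\lfloor n/(s+1)\rfloor$ and $\alpha=1$. For $1\le i\le N$, put a group of $s$ users at $q_i=(i\ln n,0)$. Put all other users at the origin, and call $N$ of them hubs. Choose a uniformly random permutation $\pi$, and add edges from hub $\pi(i)$ to all users of group $i$.

At $q_i$, the users outside group $i$ have total weight at most 1. So hub $\pi(i)$ has spread at least $s$, and every other user has spread at most $2<\rho s$. A correct answer reveals $\pi(i)$. By Fano's inequality, the entropy of $\pi$ given the index and the random coins is at most $N(1+\frac13\log_2N)$. Its unconditional entropy is $\log_2N!$, so the index needs $\Omega(N\log N)$ bits.

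(b) It suffices to take $n=4N$. There are users $a_1,\dots,a_N$ and $a'_1,\dots,a'_N$, and hubs $f_j^0,f_j^1$ for $1\le j\le N$. Choose a uniformly random matrix $M\in\{0,1\}^{N\times N}$. Both $f_j^0$ and $f_j^1$ have an edge to $a'_j$. For each $i$, the hub $f_j^{M_{ij}}$ has an edge to $a_i$.

Fix $0<\gamma<2\rho-1$. Suppose that, after rescaling, a query gives weight 1 to each of $a_i$ and $a'_j$, and total weight at most $\gamma$ to everyone else. Then $f_j^{M_{ij}}$ has spread at least 2, and every other user has spread at most $1+\gamma<2\rho$. A correct answer reveals $M_{ij}$. If such a query exists for every pair $(i,j)$, Fano's inequality gives $\Omega(N^2)$ bits. It remains to place the users.

For two locations in the plane, take $\alpha=1$ and $Z=\ln(2n/\gamma)$. Put $a_i$ at $(iZ,0)$, $a'_j$ at $(-jZ,0)$, and the hubs at the origin. Query the locations of $a_i$ and $a'_j$. These two users have equal weight at least 1, and every other user has weight at most $2e^{-Z}=\gamma/n$.

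In $\mathbb R^3$, put $a_i$ at $(i,0,0)$, $a'_j$ at $(0,j,N)$, and the hubs at $(0,0,3N)$. Query the point $(i,j,t)$ with
$$t=\frac{N^2+i^2-j^2}{2N}\in[0,N].$$
Both $a_i$ and $a'_j$ are at squared distance $j^2+t^2\le2N^2$ from it. Every other squared distance is larger by at least 1, so every other distance is larger by at least $1/(4N)$. Taking $\alpha=4N\ln(n/\gamma)$ completes the proof. □

### 5.2 Construction Time

We use the following result of Abboud, Rubinstein and Williams [17, Theorem 1.3]. Let $\mathcal A$ and $\mathcal B$ each consist of $N$ subsets of a universe of size $N^{o(1)}$, where all sets in $\mathcal B$ have the same size $s$. Under SETH, for every $\gamma>0$, no algorithm running in $O(N^{2-\gamma})$ time distinguishes the following cases:

- *Yes:* $B\subseteq A$ for some $A\in\mathcal A$ and $B\in\mathcal B$.
- *No:* $|A\cap B|\le s/2^{(\log N)^{1-o(1)}}$ for all $A\in\mathcal A$ and $B\in\mathcal B$.

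Assuming SETH for randomized algorithms, their reduction excludes randomized algorithms too.

**Theorem 3.** *Assume randomized SETH, and fix $\rho,\gamma\in(0,1)$. On a word RAM, no DAIM index with ratio $\rho$ has construction time $O((m+n)^{2-\gamma})$ and query time $O((m+n)^{1-\gamma})$. This holds even if the users lie on a line, $m=n^{1+o(1)}$, and queries may read the network.*

*Proof:* By replicating each element $\lceil\log N\rceil$ times, we may assume that $s\to\infty$. Write $\mathcal B=\{B_1,\dots,B_N\}$ and take $\alpha=1$. Put one user for each $A\in\mathcal A$, and one for each element $x$ of the universe, at the origin. For each $x\in B_i$, put a user $(i,x)$ at $q_i=(i\lceil\ln n\rceil,0)$. Add the edges $A\to x$ for $x\in A$, and $x\to(i,x)$ for $x\in B_i$. Then $N\le n\le m+n=N^{1+o(1)}$.

At $q_i$, user $A$ has spread between $|A\cap B_i|$ and $|A\cap B_i|+1$. Every user not in $\mathcal A$ has spread at most 2. Build the index and query each $q_i$ with $k=1$. Accept if, for some $i$, the answer is a set $A$ with $|A\cap B_i|\ge\rho s-1$. Each such test takes $N^{o(1)}$ time.

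For large $N$, a Yes instance is accepted with probability at least $2/3$, and a No instance is never accepted. The total time is $N^{2-\gamma+o(1)}$, a contradiction. □

Thus, for fixed $\epsilon$, sparse networks and truly sublinear query time, the exponent 2 in the construction time of Theorem 1 is conditionally optimal.

## 6 Related Work

**Influence Maximization in Social Networks.** Reverse influence sampling is due to Borgs et al. [3], and Tang et al. [4] made its sample bounds practical. Seddighin [5] and Zhang [6] removed the factor $k$ from the running time. Zhang's bound is $O((m+n)\epsilon^{-3}\log(2n/\delta))$ in expectation. His algorithm reserves $O(\epsilon k)$ seeds to shorten reverse searches, following the sentinel sets of Guo et al. [18]. We reserve seeds in the same way, but spend them on users whose weights vary strongly within a cell. These algorithms solve one instance at a time. Indexes for weights that depend on keywords appear in [13], and precomputed seed sets have been used for topic-aware queries [19], [20].

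**Influence Maximization in Geo-social Networks.** Li et al. [21] maximize the spread inside a query region. The closest work to ours is [1], from which we take the DAIM model and the idea of precomputing at selected locations. Besides RIS-DA, it gives the index MIA-DA, whose guarantee is relative to a tree-based approximation of the spread. Zhong et al. [7] study how to choose the precomputed locations when queries follow the distribution of users. We know of no earlier DAIM index with nearly linear worst-case size and $\tilde O(k)$ query time.

**Geometric Indexes.** Lemmas 1 and 6 are standard applications of random sampling [9], [10], [11], [15]. Har-Peled and Kumar [22] use subdivisions of size about $n/k$ to approximate the distance to the $k$-th nearest neighbor. Afshani et al. [23] use hierarchies of shallow cuttings for range summary queries. The new ingredients here are the partition of the plane into boxes of exponential weights (Lemmas 7 and 8), and the proof that one greedy list serves a whole box (Lemmas 2 and 4).

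## 7 Conclusion

For independent cascades with exponential distance decay in the plane, an index of $\tilde O(n/\epsilon^2)$ words answers every DAIM query with ratio $1-1/e-\epsilon$, in time close to the size of the answer. For fixed $\epsilon$ and polynomially bounded $\alpha D$, its size is nearly optimal, and its construction time on sparse networks is nearly optimal under randomized SETH. The same size bound is impossible in three dimensions or with two promoted locations.

These are worst-case results. We have not implemented the index, its logarithmic factors are large, and RIS-DA may be cheaper to build when $\alpha D$ is small. It remains open whether the dependence on $\epsilon$ can be reduced, and whether the dependence on $\log(\alpha D)$ can be removed.
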